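\documentclass[a4paper,UKenglish]{lipics}

\theoremstyle{plain}
\newtheorem{proposition}[theorem]{Proposition}

\usepackage{microtype}
\usepackage{amssymb}
\usepackage{stmaryrd}

\DeclareMathOperator\Type{Type}
\DeclareMathOperator\Kind{Kind}
\DeclareMathOperator\Nat{Nat}
\DeclareMathOperator\arity{ar}
\DeclareMathOperator\FV{FV}
\DeclareMathOperator\nf{nf}
\DeclareMathOperator\st{st}
\DeclareMathOperator\ty{ty}
\DeclareMathOperator\dc{dc}
\newcommand\red{\longrightarrow}
\newcommand\I[1]{\llbracket #1\rrbracket}
\newcommand\cR{\mathcal{R}}
\newcommand\cD{\mathcal{D}}
\newcommand\FG{\mathbf{F}}
\newcommand\CA{\mathsf{CA}}
\newcommand\PA{\mathsf{PA}}
\newcommand\ACA{\mathsf{ACA}_0}
\newcommand\Eq{\mathsf{Eq}}
\newcommand\ms\mathsf

\title{Optimal ordinal bounds for the size-change criterion of Blanqui and
Genestier in $\lambda\Pi$ modulo rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}
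\titlerunning{Optimal ordinal bounds for a size-change criterion}

\begin{document}

\maketitle

\begin{abstract}
Blanqui and Genestier used the size-change principle to prove termination in
the $\lambda\Pi$-calculus modulo rewriting. We strengthen their theorem to a
bound on the length of reductions. Consider a finite system accepted by their
criterion, or by its later extension to locally confluent plain
function-passing systems, whose type-level recursion is governed by at most
$d\geq1$ arguments per symbol. Then reductions from a typable term are bounded,
in the size of the term and its context, by a fast-growing function of index
below the Veblen ordinal $\varphi_{d+1}(0)$. This ordinal is optimal for every
$d\geq1$. The functions definable in accepted systems are exactly those
elementary in a fast-growing function of index below $\varphi_\omega(0)$.
\end{abstract}

\section{Introduction}

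The Size-Change Termination principle (SCT) of Lee, Jones and Ben-Amram
\cite{ljb} proves termination by following the sizes of arguments along
sequences of calls. For first-order programs, its power is known: Ben-Amram
showed that it captures exactly the multiply recursive functions \cite{ba02}.

Wahlstedt brought SCT to dependent types and obtained weak normalization
\cite{wahlstedt}. Blanqui and Genestier \cite{bg} combined his method with the
Computability Closure \cite{blanqui05} to get strong normalization in the
$\lambda\Pi$-calculus modulo rewriting, on which Dedukti is based
\cite{dedukti}. With Hermant, they then proved a general theorem on dependency
pairs, and derived from it a size-change criterion for locally confluent plain
function-passing systems \cite{bgh}. Genestier's thesis continues this line of
work \cite{genestier}.

However, these theorems say that reductions are finite without saying how long
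they can be. They also leave open which theories can be encoded so as to pass
the criterion. Results of this kind are available for simple types: reduction
lengths in G\"odel's T are classified by the ordinal $\varepsilon_0$
\cite{ww}, and cyclic variants of T, whose correctness condition is close to
SCT, define the same functions on integers as T \cite{das,kpp}. They do not
apply when types are defined by rewriting, because a type can then unfold into
a tree of products of transfinite height.

In this paper, we answer both questions for the finite systems accepted by the
size-change criteria of \cite{bg} and \cite{bgh}. We attach to a system a
computable number, its \emph{dimension}, which counts the arguments that SCT
needs for the type-level rules. In dimension at most $d\geq1$, reductions are
bounded by a function $\FG_\alpha$ of the fast-growing hierarchy with
$\alpha<\varphi_{d+1}(0)$. The index $\alpha$ depends only on $d$ and on the
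number of defined type-level symbols. Conversely, every such $\FG_\alpha$ is
reached by an orthogonal system of dimension at most $d$. We also obtain the
exact class of definable functions (Theorem~\ref{main}), and deduce that no
accepted system simulates System~F with a primitive recursive increase in size
(Corollary~\ref{systemF}). To our knowledge, no bound was known for these
criteria.

The general plan is the one Girard followed for System~F
\cite[Chapter~15]{girard}: prove termination in a suitable arithmetic, then
translate the proofs of that arithmetic back into terms. The main new step is
Lemma~\ref{closure}, in which SCT bounds the number of stages needed to build
the interpretation of types. We use the ordinal analysis of Beklemishev and
Pakhomov \cite{bp} without reproving it.

\section{The $\lambda\Pi$-calculus modulo rewriting}

We fix a finite signature of type-level symbols $G,H$ and object-level symbols.
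The letters $f,g$ stand for symbols of either level. As in \cite{bg}, there are
three levels of terms:
\[
\begin{array}{lrcl}
\text{kinds} & K &::=& \Type\mid(x:A)\to K\\
\text{type-level terms} & A,B &::=& G\mid (x:A)\to B\mid\lambda x:A.\,B\mid A\,u\\
\text{objects} & u,v &::=& x\mid f\mid\lambda x:A.\,u\mid u\,v
  \qquad(f\text{ object-level}).
\end{array}
\]
The sorts $s$ are $\Type$ and $\Kind$. Substitutions replace finitely many
variables by objects. The size $|t|$ of a term is the number of nodes of its
syntax tree, and the size $|\Gamma|$ of a context is the sum of the sizes of
its types. Sequences are written $\bar t$.

Each symbol $f$ has a closed type $\tau(f)$, which is a kind if $f$ is
type-level and a type-level term otherwise. Its arity $\arity(f)$ is the number
of leading products of $\tau(f)$. A \emph{system} $\cR$ is a finite set of rules
$f\,l_1\dots l_p\red r$, where $p\leq\arity(f)$, the $l_i$ are objects, $r$ has
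the level of $f$, and $\FV(r)\subseteq\FV(\bar l)$. Variables bound in $r$ are
chosen outside $\FV(\bar l)$. A symbol is \emph{defined} if it heads a
left-hand side.

The relation $\red$ is the union of $\beta$-reduction and rewriting by $\cR$,
with syntactic matching. It preserves levels and is finitely branching. A
\emph{reduct} is obtained by zero or more steps, and $A\downarrow B$ means that
$A$ and $B$ have a common reduct. In the following typing rules, the letters
range over all the levels that the grammar allows, and writing $\Gamma,x:A$
presupposes that $x$ occurs in neither $\Gamma$ nor $A$.
\begin{gather*}
\text{(ax)}\ \frac{}{\vdash\Type:\Kind}\qquad
\text{(var)}\ \frac{\Gamma\vdash A:\Type}{\Gamma,x:A\vdash x:A}\qquad
\text{(fun)}\ \frac{\vdash\tau(f):s}{\vdash f:\tau(f)}\\[1ex]
\text{(weak)}\ \frac{\Gamma\vdash t:T\quad\Gamma\vdash A:\Type}
  {\Gamma,x:A\vdash t:T}\qquad
\text{(prod)}\ \frac{\Gamma\vdash A:\Type\quad\Gamma,x:A\vdash B:s}
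  {\Gamma\vdash(x:A)\to B:s}\\[1ex]
\text{(abs)}\ \frac{\Gamma,x:A\vdash b:B\quad\Gamma\vdash(x:A)\to B:s}
  {\Gamma\vdash\lambda x:A.\,b:(x:A)\to B}\\[1ex]
\text{(app)}\ \frac{\Gamma\vdash t:(x:A)\to B\quad\Gamma\vdash u:A}
  {\Gamma\vdash t\,u:B[u/x]}\qquad
\text{(conv)}\ \frac{\Gamma\vdash t:A\quad\Gamma\vdash B:s\quad A\downarrow B}
  {\Gamma\vdash t:B}
\end{gather*}
Conversion uses joinability, as in \cite{bgh}. Under the confluence assumption
of \cite{bg}, this is the same as convertibility.

The \emph{derivational complexity} $\dc_\cR(n)$ is the supremum of the lengths
of the reductions that start from a term $t$ such that $\Gamma\vdash t:T$ for
some $\Gamma$ and $T$ with $|\Gamma|+|t|\leq n$. The size of the typing
derivation is not counted.

Suppose that the signature has undefined symbols $\Nat:\Type$, $0:\Nat$ and
$S:\Nat\to\Nat$, and let $\underline k$ be the numeral for $k$. A function
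$h:\mathbb N\to\mathbb N$ is \emph{definable} in $\cR$ if there is a term
$\vdash t:\Nat\to\Nat$ with $t\,\underline k\red^*\underline{h(k)}$ for all $k$.

\section{The Size-Change Termination principle}
\label{sec:sct}

Let $\lhd$ be the least transitive relation such that
$t_i\lhd g\,t_1\dots t_n$ for every symbol $g$.

\begin{definition}[Size-change termination]
A \emph{call relation} for $\cR$ is a finite set of pairs
$f\,\bar l>g\,\bar u$, with $f\,\bar l$ a left-hand side and $g$ defined. It must
contain at least the pairs in which $g\,\bar u$ is a maximal application in the
right-hand side of a rule $f\,\bar l\red r$.

Its \emph{call graph} has the defined symbols as nodes. Each pair gives an edge
from $f$ to $g$, carrying the $\arity(f)\times\arity(g)$ matrix $M$ with
$M_{ij}=-1$ if $u_j\lhd l_i$, $M_{ij}=0$ if $u_j=l_i$, and $M_{ij}=\infty$ in
all other cases, including that of a missing argument. Matrices are multiplied
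by $(MN)_{ik}=\max(-1,\min_j(M_{ij}+N_{jk}))$.

A graph \emph{satisfies SCT} if every idempotent matrix obtained as the product
along a nonempty closed path has $-1$ on its diagonal.
\end{definition}

Our bounds depend on a small part of the call graph. We define the
\emph{leaves} of a type-level term as follows, where $\bar u$ may be empty. The
only leaf of $G\,\bar u$ is itself. The leaves of $((x:A)\to B)\,\bar u$ are those
of $A$ and $B$. The leaves of $(\lambda x:A.\,B)\,\bar u$ are those of $B$.

\begin{definition}[Dimension]
The \emph{type graph} of $\cR$ has the defined type-level symbols as nodes. Its
edges are those of the pairs $G\,\bar l>H\,\bar u$ such that $H\,\bar u$ is a leaf
of the right-hand side of a rule $G\,\bar l\red r$. The system has
\emph{dimension at most $d$} if one can select at most $d$ argument positions
for each node so that the type graph, with all other rows and columns deleted,
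satisfies SCT.
\end{definition}

This property is decidable. If a call graph of $\cR$ satisfies SCT, then the
dimension is at most the largest arity of a defined type-level symbol. For
instance, the following system has dimension at most $2$, and neither position
can be dropped:
\begin{verbatim}
def H : Nat -> Nat -> Type.
[]    H 0     0     --> Nat.
[a,b] H a     (S b) --> H a b -> H a b.
[a]   H (S a) 0     --> b : Nat -> H a b.
\end{verbatim}
The type $H\,\underline a\,\underline b$ unfolds into a tree of products of
height $\omega\cdot a+b$.

We need a quantitative form of the soundness of SCT. Take a graph whose
matrices have been padded with $\infty$ to size $k\times k$. A \emph{state} is a
pair $(f,\bar n)$ of a node and a vector of $\mathbb N^k$. We put
$(f,\bar n)\leq(g,\bar n')$ if $f=g$ and $n_i\leq n'_i$ for all $i$. We put
$(f,\bar n)\leadsto(g,\bar n')$ if some edge from $f$ to $g$ has a matrix $M$
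with $n'_j\leq n_i+M_{ij}$ for all $i,j$. Ranking functions for SCT are well
known \cite{ba10}. The short construction below uses the classical assignment
of ordinals to bad sequences \cite{simpson88}.

\begin{lemma}\label{ranking}
If the graph has at most $m$ nodes and satisfies SCT, then there is a map $\mu$
from states to ordinals below $\omega^k\cdot m$ such that $\xi\leadsto\zeta$
implies $\mu(\zeta)<\mu(\xi)$.
\end{lemma}

\begin{proof}
Call a finite sequence $\xi_1\leadsto\dots\leadsto\xi_q$ a \emph{run}. No run
contains a state $(f,\bar n)$ followed later by a state
$(f,\bar n')\geq(f,\bar n)$. Otherwise, the product $M$ of the matrices between
them would satisfy $n_j\leq n'_j\leq n_i+M_{ij}$ for all $i,j$. The inequalities
$n_j\leq n_i+M_{ij}$ pass to the powers of $M$. One of these powers is
idempotent, which gives $n_i\leq n_i-1$ for some $i$.

A \emph{box of degree $e$} is a set of states obtained by fixing the node and
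all but $e$ coordinates. To each run we attach a finite list of boxes, covering
all the states that are above no member of the run. The empty run gets one box
of degree $k$ per node. When a run is extended by $\xi=(f,\bar n)$, this state
lies in a box of the list, by the previous paragraph. Replace the first such
box by all the boxes obtained from it by fixing one free coordinate $j$ to a
value less than $n_j$. They have smaller degree, and they cover the states of
the old box that are not above $\xi$.

The \emph{weight} of a run is the natural sum of the $\omega^e$ over its boxes.
It is at most $\omega^k\cdot m$ for the empty run, and every extension decreases
it. Let $\mu(\xi)$ be the least weight of a run ending in $\xi$. If
$\xi\leadsto\zeta$, extending such a run by $\zeta$ shows that
$\mu(\zeta)<\mu(\xi)$.
\end{proof}

A terminating term $t$ has finitely many reducts. Let $\|t\|$ be the largest of
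their sizes. Then $t\red^*u$ implies $\|u\|\leq\|t\|$, and $u\lhd t$ implies
$\|u\|<\|t\|$. If $f$ is defined and the terms $\bar t$ terminate, let
$\st(f\,\bar t)=(f,\|t_1\|,\dots,\|t_k\|)$, with $0$ for missing arguments. In
the type graph with selected positions, we record only those positions. The
next lemma holds for either graph.

\begin{lemma}\label{transition}
Let $f\,l_1\dots l_p>g\,\bar u$ give an edge. Suppose that $t_i\red^*l_i\sigma$
for $i\leq p$, that $\theta$ agrees with $\sigma$ on $\FV(\bar l)$, and that
$\bar t$, $\bar u\theta$ and $\bar w$ terminate. Then
$\xi\leadsto\st(g\,(\bar u\theta)\,\bar w)$ for every $\xi\geq\st(f\,\bar t)$.
\end{lemma}

\begin{proof}
If $M_{ij}$ is finite, then $\FV(u_j)\subseteq\FV(l_i)$. Hence
$\|u_j\theta\|=\|u_j\sigma\|\leq\|l_i\sigma\|+M_{ij}\leq\|t_i\|+M_{ij}$.
\end{proof}

\section{Blanqui and Genestier's criterion}

The criterion of \cite{bg} asks for SCT, and for each right-hand side to lie in
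the Computability Closure of its left-hand side. That paper displays only the
closure rule for calls. We take the other rules from the full presentation in
\cite{bgh}, in a slightly more liberal form.

Given a call relation and a left-hand side $f\,\bar l$, let $\vdash_{f\bar l}$ be
defined by the typing rules above, with two changes. The variables bound by
(prod) and (abs) are taken outside $\FV(\bar l)$, and (fun) is replaced by
\[
\text{(call)}\quad
\frac{\vdash_{f\bar l}\tau(g):s\qquad
      \Gamma\vdash_{f\bar l}u_j:U_j[\bar u/\bar y]\quad(1\leq j\leq q)}
     {\Gamma\vdash_{f\bar l}g\,u_1\dots u_q:V[\bar u/\bar y]}
\]
where $\tau(g)=(y_1:U_1)\to\dots\to(y_q:U_q)\to V$, and either $g$ is undefined
or $f\,\bar l>g\,\bar u$. The term $V$ may be a product.

\begin{definition}[Accepted system]\label{accepted}
A system $\cR$ is \emph{accepted} if $\red$ is locally confluent and there is a
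call relation, whose graph satisfies SCT, with the following property. For each
rule $f\,l_1\dots l_p\red r$, where $\tau(f)=(x_1:T_1)\to\dots\to(x_p:T_p)\to U$,
there is a context $\Delta$ such that:
\begin{enumerate}
\item $\Delta\vdash_{f\bar l}r:U[\bar l/\bar x]$;
\item for each $y:A$ in $\Delta$, either $y=l_i$ and $A=T_i[\bar l/\bar x]$ for
some $i$, or $y\in\FV(\bar l)$ and $A$ is headed by an undefined symbol.
\end{enumerate}
\end{definition}

The second condition is called \emph{plain function-passing} in \cite{bgh}. It
holds for the patterns of \cite{bg}, since the arguments of their constructors
have types headed by constants. The version of SCT in \cite{bg} implies ours: it
uses a smaller subterm relation and constrains all loops, idempotent or not.

The closure of \cite{bgh} may also use symbols $g$ strictly below $f$ in a
precedence that no call increases. Adding the pairs $f\,\bar l>g$ for those $g$
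that are defined creates no new cycle. Thus, on the three-level syntax,
Definition~\ref{accepted} includes the finite systems covered by \cite{bg} and
by the size-change criterion of \cite[Sections~5 and~6]{bgh}. For these
systems, both papers conclude that $\red$ terminates on typable terms. They
also assume that $\red$ preserves typing, which our upper bound will not use.

\section{Iterated arithmetical comprehension}

The Veblen functions are given by $\varphi_0(\alpha)=\omega^\alpha$ and by
letting $\varphi_{d+1}$ enumerate the fixed points of $\varphi_d$. Thus
$\varphi_1(0)=\varepsilon_0$, and $\varphi_\omega(0)=\sup_d\varphi_d(0)$. Let
$(\FG_\alpha)$ be the fast-growing hierarchy over the usual notations for these
ordinals. Each $\FG_\alpha$ is nondecreasing and eventually dominates those of
smaller index. If $\delta$ is a limit and $\alpha<\delta$, every function
elementary in $\FG_\alpha$ is eventually dominated by some $\FG_\gamma$ with
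$\gamma<\delta$.

The theory $\ACA$ is second-order arithmetic with comprehension and induction
restricted to \emph{arithmetical} formulas, which may have set parameters but
no set quantifiers \cite{sosoa}. We include symbols for the primitive recursive
functions. This theory proves K\"onig's lemma and arithmetical transfinite
induction along $\omega^\omega$. So it proves Lemmas~\ref{ranking}
and~\ref{transition}, uniformly in the graph. It also proves that a term
terminates if and only if its reductions have bounded length, which is a
$\Sigma^0_1$ property.

For a set $Y$ of pairs, put $Y_a=\{n\mid\langle a,n\rangle\in Y\}$ and
$Y_{<a}=\{\langle b,n\rangle\in Y\mid b<a\}$.

\begin{definition}
For $d\geq1$, the theory $\CA_d$ extends $\ACA$ with the axioms
\[
\exists Y\ \forall a<\omega^d\ \ Y_a=\{n\mid\chi(n,a,Y_{<a})\},
\]
where $\chi$ is arithmetical and may have number and set parameters.
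\end{definition}

This is a presentation of the theory
$(\Pi^0_1\text{-}\mathsf{CA}_0)_{\omega^d}$, which asserts that every set has
an $\omega^d$-th Turing jump. A function $h$ is \emph{provably total} in
$\CA_d$ if there are primitive recursive functions $\ms{test}$ and $\ms{val}$
such that $\CA_d$ proves $\forall x\exists y\ \ms{test}(x,y)=0$, and
$h(x)=\ms{val}(y)$ whenever $\ms{test}(x,y)=0$. We use the following result,
cited with the numbering of the arXiv version.

\begin{proposition}[{\cite[Theorem~11 and Section~8]{bp}}]\label{analysis}
For $d\geq1$, a function is provably total in $\CA_d$ if and only if it is
elementary in $\FG_\alpha$ for some $\alpha<\varphi_{d+1}(0)$.
\end{proposition}

\section{Applying ordinal analysis to the criterion}

\begin{theorem}\label{main}
Let $d\geq1$.
\begin{enumerate}
\item For every $m\geq1$, there is $\alpha<\varphi_{d+1}(0)$ with the following
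property. If $\cR$ is an accepted system of dimension at most $d$ with at most
$m$ defined type-level symbols, then $\red$ terminates on typable terms, and
$\dc_\cR(n)\leq\FG_\alpha(n)$ for all $n$ beyond a threshold depending on $\cR$.
\item For every $\alpha<\varphi_{d+1}(0)$, some accepted system $\cR$ of
dimension at most $d$ satisfies $\dc_\cR(n)\geq\FG_\alpha(n)$ for all large $n$.
\item A function is definable in some accepted system of dimension at most $d$
if and only if it is elementary in $\FG_\alpha$ for some
$\alpha<\varphi_{d+1}(0)$.
\end{enumerate}
The systems in (2) and (3) can be chosen orthogonal and type preserving, with
constructor patterns as in \cite{bg}.
\end{theorem}

This section proves the upper bounds. Fix $d,m\geq1$. A \emph{certificate}
consists of:
\begin{itemize}
\item a system with at most $m$ defined type-level symbols, and a selection of
positions showing that it has dimension at most $d$;
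\item a call relation and derivations as in Definition~\ref{accepted};
\item derivations of $\vdash\tau(f):s$ for some symbols $f$, said to be
\emph{listed}.
\end{itemize}
Derivations include the reductions that justify (conv), so being a certificate
is a primitive recursive property. In place of local confluence, we assume its
consequence by Newman's lemma:
\begin{center}
(UN)\quad no terminating term has two distinct normal forms.
\end{center}
The reason is that (UN) is a $\Pi^0_1$ statement, so that assuming it will not
affect the bound.

From here to Lemma~\ref{inference}, we reason in $\CA_d$ about an arbitrary
certificate whose system satisfies (UN). Terms, substitutions and derivations
are coded by numbers. We go beyond $\ACA$ only to define the interpretations of
types and of kinds. Every statement proved by induction is arithmetical in these
interpretations, and every induction has length less than $\omega^\omega$.

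\subsection{Interpreting types in stages}

We use Girard's candidates \cite{girard}, in the form given in \cite{bgh}. A
term is \emph{neutral} if it has the form $x\,\bar v$, or
$(\lambda x:A.\,b)\,u\,\bar v$, or $f\,\bar v$ where $f$ is undefined or has at
least $\arity(f)$ arguments. If $t$ is neutral, so is $t\,u$, and every step from
$t\,u$ takes place in $t$ or in $u$.

A \emph{candidate} of objects, or of type-level terms, is a set of terminating
terms of that level which is closed under reduction, and which contains a
neutral term of that level as soon as it contains all its one-step reducts. The
terminating objects form a candidate. Every candidate of objects contains the
variables.

\begin{lemma}\label{candidates}
Let $P$ be a candidate of objects. Let $Q(a)$, for $a\in P$, be candidates of
one level, with $Q(a)=Q(a')$ whenever $a\red a'$. Then
$C=\{t\mid\forall a\in P,\ t\,a\in Q(a)\}$ is a candidate. It contains
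$\lambda x:A.\,b$ if $A$ terminates and $b[a/x]\in Q(a)$ for all $a\in P$.
\end{lemma}

\begin{proof}
If $t\in C$, then $t\,x$ terminates, and so does $t$. Closure under reduction is
inherited from the $Q(a)$. If $t$ is neutral and its one-step reducts are in
$C$, then $t\,a\in Q(a)$ by induction on the longest reduction from $a$.

For the last claim, $b=b[x/x]$ terminates. For all reducts $A'$ of $A$ and $b'$
of $b$, the neutral term $(\lambda x:A'.\,b')\,a$ is in $Q(a)$. This follows by
induction on the sum of the lengths of the longest reductions from $A'$, $b'$
and $a$, because the head reduct $b'[a/x]$ is a reduct of $b[a/x]$.
\end{proof}

In \cite{bgh}, the interpretation of types is the least fixed point of a
monotone operator. The theory $\CA_d$ does not provide such fixed points in
general. We therefore stop the iteration at the ordinal
\[
\Lambda=\omega^d\cdot(m+1),
\]
and prove afterwards that a fixed point has been reached. We abbreviate
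\[
\Pi(x,A,B)=\{t\mid\forall a\in\I A,\ t\,a\in\I{B[a/x]}\}.
\]

\begin{definition}[Stages]
For $\alpha\leq\Lambda$, let $\cD_{<\alpha}=\bigcup_{\gamma<\alpha}\cD_\gamma$.
The set $\cD_\alpha$ consists of the terminating type-level terms $T$ such that,
whenever $T\red^*(x:A)\to B$, we have $A\in\cD_{<\alpha}$ and
$B[a/x]\in\cD_{<\alpha}$ for all $a\in\I A$.

At the first stage containing $T$, we set $\I T=\Pi(x,A,B)$ if the normal form
$\nf(T)$ is $(x:A)\to B$. If $\nf(T)$ is not a product, $\I T$ is the set of
terminating objects. We write $\cD=\cD_\Lambda$.
\end{definition}

Each stage is arithmetical in the preceding ones. Hence $m+2$ successive uses of
the axioms of $\CA_d$ produce the whole sequence. The sets $\cD_\alpha$ increase
with $\alpha$.

\begin{lemma}\label{stages}
Let $\alpha\leq\Lambda$.
\begin{enumerate}
\item $\cD_\alpha$ is closed under reduction. Joinable members of $\cD$ have the
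same interpretation.
\item A terminating type-level term is in $\cD_\alpha$ if all the products to
which it reduces are in $\cD_\alpha$.
\item For $T\in\cD_\alpha$, the set $\I T$ is a candidate.
\item $(x:A)\to B$ is in $\cD_\alpha$ if and only if $A\in\cD_{<\alpha}$ and
$B[a/x]\in\cD_{<\alpha}$ for all $a\in\I A$. Its interpretation is then
$\Pi(x,A,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (1) and (2) follow from the definition and (UN), since $\I T$ depends only
on $\nf(T)$. Item (3) follows by induction on $\alpha$ from (1) and
Lemma~\ref{candidates}.

In (4), the condition is clearly necessary. Suppose that it holds. Since
$x\in\I A$, the term $B$ terminates, and so does the product. Its reducts are
the terms $(x:A')\to B'$ with $A\red^*A'$ and $B\red^*B'$. By (1), $A'$ and
$B'[a/x]$ are in $\cD_{<\alpha}$ and have the same interpretations as $A$ and
$B[a/x]$. This gives both conclusions.
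\end{proof}

\begin{lemma}[Closure]\label{closure}
$\cD=\cD_{<\Lambda}$.
\end{lemma}

\begin{proof}
We first bound the stage of a type by the stages of its leaves. Fix a finite
set $X$ of variables and a substitution $\sigma$. An \emph{instance} of a
type-level term $T$ is a term $(T\theta)\,\bar v$ that belongs to $\cD$, where
$\theta$ agrees with $\sigma$ on $X$ and $\bar v$ is any sequence of objects.

\smallskip\noindent
\emph{Claim.} Suppose that $T$ binds no variable of $X$, that
$\gamma\leq\omega^d\cdot m$, and that all the instances of leaves of $T$ are in
$\cD_\gamma$. Then all the instances of $T$ are in $\cD_{\gamma+|T|}$.

\smallskip
We argue by induction on $T$. There is nothing to prove if $T$ is a leaf. An
instance that does not reduce to a product is in $\cD_0$. This covers a product
applied to arguments and an abstraction applied to none. Two cases remain.
\begin{itemize}
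\item The instance is $((x:A)\to B)\theta$. By Lemma~\ref{stages}(4), $A\theta$
is an instance of $A$, and $B\theta[a/x]$ is an instance of $B$ for every
$a\in\I{A\theta}$. The induction hypothesis and Lemma~\ref{stages}(4) conclude.
\item The instance is $((\lambda x:A.\,B)\theta)\,a\,\bar w$. Its reduct
$(B\theta[a/x])\,\bar w$ is an instance of $B$, so it lies in
$\cD_{\gamma+|B|}$. A reduction to a product must at some point contract the
head redex, and the result of that step is a reduct of
$(B\theta[a/x])\,\bar w$. Lemma~\ref{stages}(1,2) concludes.
\end{itemize}
This proves the claim.

Let $\mu$ be the ranking given by Lemma~\ref{ranking} for the type graph with
its selected positions. Its values are below $\omega^d\cdot m$. Let $c\geq1$
bound the sizes of the right-hand sides. We prove by induction on $\delta$ that
\[
G\,\bar t\in\cD,\quad G\text{ defined},\quad\mu(\st(G\,\bar t))=\delta
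\qquad\text{imply}\qquad G\,\bar t\in\cD_{c\cdot(\delta+1)}.
\]
Since $d\geq1$, we have $c\cdot\omega^d=\omega^d$, so that
$c\cdot(\delta+1)<\omega^d\cdot m$.

A reduction from $G\,\bar t$ to a product begins with steps in the arguments,
followed by a head step $G\,(\bar l\sigma)\,\bar v\red(r\sigma)\,\bar v$. Take
$X=\FV(\bar l)$, and consider an instance of a leaf of $r$. If its head is
undefined, it is in $\cD_0$. Otherwise, its state has rank $\delta'<\delta$ by
Lemma~\ref{transition}, so it is in
$\cD_{c\cdot(\delta'+1)}\subseteq\cD_{c\cdot\delta}$. Now $(r\sigma)\,\bar v$ is a
reduct of $G\,\bar t$, hence an instance of $r$. By the claim, it is in
$\cD_{c\cdot\delta+c}$. So is every product to which it reduces, and
Lemma~\ref{stages}(2) completes the induction.

Thus every member of $\cD$ headed by a symbol is in $\cD_{\omega^d\cdot m}$. For
an arbitrary $T\in\cD$, the claim with $X=\emptyset$ gives
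$T\in\cD_{\omega^d\cdot m+|T|}\subseteq\cD_{<\Lambda}$.
\end{proof}

\subsection{Computability of typable terms}

By Lemma~\ref{stages}(1,2), $\cD$ is a candidate, since a neutral term is not a
product. We define \emph{valid} kinds and their interpretations by recursion on
the number of leading products. This is an arithmetical recursion of length
$\omega$. The kind $\Type$ is valid, and $\I\Type=\cD$. The kind $(x:A)\to K$ is
valid if $A\in\cD$ and $K[a/x]$ is valid for all $a\in\I A$; it is then
interpreted by $\Pi(x,A,K)$.

An induction on the same number, using Lemma~\ref{candidates} and the argument
of Lemma~\ref{stages}(4), shows that valid kinds terminate, that reduction
preserves their validity and interpretation, and that these interpretations are
candidates. Let $\I\Kind$ be the set of valid kinds. We also call $\Kind$ and
the members of $\cD$ valid, and write $t\Vdash T$ when $T$ is valid and
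$t\in\I T$. In that case, $t$ and $T$ terminate.

\begin{lemma}\label{rules}
The relation $\Vdash$ has the following properties.
\begin{enumerate}
\item If $A\Vdash\Type$ and $B[a/x]\Vdash s$ for all $a\Vdash A$, then
$(x:A)\to B\Vdash s$.
\item If $A\Vdash\Type$, $B\neq\Kind$, and $b[a/x]\Vdash B[a/x]$ for all
$a\Vdash A$, then $\lambda x:A.\,b\Vdash(x:A)\to B$.
\item If $t\Vdash(x:A)\to B$ and $a\Vdash A$, then $t\,a\Vdash B[a/x]$.
\item If $t\Vdash A$, $B$ is valid and $A\downarrow B$, then $t\Vdash B$. This
applies in particular when $B$ is a reduct of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s=\Kind$, (1) is the definition. For $s=\Type$, Lemma~\ref{closure} puts
$A$ and all the $B[a/x]$ in $\cD_{<\Lambda}$, so the product is in
$\cD_\Lambda$ by Lemma~\ref{stages}(4). Item (2) follows from (1) and
Lemma~\ref{candidates}. Items (3) and (4) follow from Lemma~\ref{stages} and the
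corresponding facts about kinds.
\end{proof}

We write $\theta\models\Gamma$ if $x\theta\Vdash A\theta$ for every $x:A$ in
$\Gamma$ such that $A\theta$ is valid. The identity substitution satisfies every
context. Given $X$ and $\sigma$, a judgement $\Gamma\vdash t:T$ \emph{holds over}
$(X,\sigma)$ if $t\theta\Vdash T\theta$ for every $\theta\models\Gamma$ that
agrees with $\sigma$ on $X$. When $X$ is empty, we just say that it \emph{holds}.

\begin{lemma}\label{adequacy}
Every typing rule other than (fun) and (call) preserves the property of holding
over $(X,\sigma)$, provided that (prod) and (abs) bind variables outside $X$.
\end{lemma}

\begin{proof}
The rules (ax) and (weak) are immediate. In (var), the premise shows that
$A\theta$ is valid, so $x\theta\Vdash A\theta$. In (prod) and (abs), a premise
shows that $A\theta$ is valid. For $a\Vdash A\theta$, the substitution $\theta$
updated by $x\mapsto a$ satisfies $\Gamma,x:A$ and still agrees with $\sigma$ on
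$X$. So Lemma~\ref{rules}(1,2) applies. The rules (app) and (conv) are handled by
Lemma~\ref{rules}(3,4).
\end{proof}

The next proof adapts \cite[Lemma~10]{bgh}, with an induction on ranks.

\begin{lemma}\label{symbols}
If $\tau(f)$ is valid, then $f\Vdash\tau(f)$. Consequently, every derivable
judgement $\Gamma\vdash t:T$ holds, and both $t$ and $T$ terminate.
\end{lemma}

\begin{proof}
The second statement follows from the first, Lemma~\ref{adequacy} and the
identity substitution. The first is clear for an undefined symbol, which is
neutral and normal.

Let $f$ be defined, with $\tau(f)=(x_1:T_1)\to\dots\to(x_n:T_n)\to U$ and
$n=\arity(f)$. Call $f\,t_1\dots t_n$ \emph{ready} if $\tau(f)$ is valid and
$t_i\Vdash T_i[\bar t/\bar x]$ for all $i$. Then $U[\bar t/\bar x]$ is valid.
Call the term \emph{computable} if it belongs to $\I{U[\bar t/\bar x]}$. It
suffices to prove that ready terms are computable.

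Let $\mu$ now be a ranking for the whole call graph. We show by induction on
$\mu(\xi)$ that all ready terms $f\,\bar t$ with $\st(f\,\bar t)\leq\xi$ are
computable. We use a side induction on the sum of the lengths of the longest
reductions from the $t_i$. As $f\,\bar t$ is neutral, we need only examine its
one-step reducts.

A step in an argument gives a ready term whose state is still at most $\xi$, and
does not change the interpretation of the result type. The side induction
hypothesis applies.

Otherwise, the step is $f\,(\bar l\sigma)\,\bar v\red(r\sigma)\,\bar v$. Let
$\Delta$ be the context of the rule. We check that $\sigma\models\Delta$. For a
declaration $l_i:T_i[\bar l/\bar x]$, this is readiness. For any other
declaration $y:A$, the head of $A$ is undefined. If $A\sigma$ is valid, its
interpretation is therefore the set of terminating objects. It contains
$y\sigma$, which is a subterm of some $t_i$.

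We claim that all the judgements in the derivation given for this rule hold over
$(\FV(\bar l),\sigma)$. By Lemma~\ref{adequacy}, only (call) needs attention. For
a relevant $\theta$, its premises show that $\tau(g)$ is valid and that
$u_j\theta\Vdash U_j[\bar u\theta/\bar y]$. If $g$ is undefined, we conclude by
Lemma~\ref{rules}(3). If $g$ is defined, every ready term
$g\,(\bar u\theta)\,\bar w$ has a state $\zeta$ with $\xi\leadsto\zeta$, by
Lemma~\ref{transition}. All these terms are computable by the main induction
hypothesis. This says exactly that
$g\,(\bar u\theta)\Vdash V[\bar u\theta/\bar y]$.

We apply the claim to the last judgement, with $\theta=\sigma$, and then
Lemma~\ref{rules}(3) to the arguments $\bar v$. This gives
$(r\sigma)\,\bar v\Vdash U[\bar t/\bar x]$.
\end{proof}

\subsection{Extracting the bound}

Lemma~\ref{symbols} would give a bound in the size of a typing derivation. A
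derivation contains conversions, and can be far larger than the term. To remove
this dependence, we use a procedure $\ty_\Gamma(t)$ for type inference:
\[
\begin{array}{rcll}
\ty_\Gamma(\Type)&=&\Kind\\
\ty_\Gamma(f)&=&\nf(\tau(f))&\text{if $f$ is listed,}\\
\ty_{\Gamma,x:A,\Gamma'}(x)&=&\nf(A)&\text{if }\ty_\Gamma(A)=\Type,\\
\ty_\Gamma((x:A)\to B)&=&s&\text{if }\ty_\Gamma(A)=\Type,\
   \ty_{\Gamma,x:A}(B)=s,\\
\ty_\Gamma(\lambda x:A.\,b)&=&\nf((x:A)\to B)&\text{if }\ty_\Gamma(A)=\Type,\
   \ty_{\Gamma,x:A}(b)=B\neq\Kind,\\
\ty_\Gamma(t\,u)&=&\nf(B[u/x])&\text{if }\ty_\Gamma(t)=(x:A)\to B,\
   \ty_\Gamma(u)=A.
\end{array}
\]
The conditions are evaluated first, and the procedure fails if one of them is
not met. Normal forms are computed with a fixed strategy.

\begin{lemma}\label{inference}
The procedure $\ty_\Gamma(t)$ always halts. If it returns $T$, then
$\Gamma\vdash t:T$ holds, and so $t$ terminates.
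\end{lemma}

\begin{proof}
We use induction on $|\Gamma|+|t|$, which decreases in the recursive calls.
Suppose that the conditions of a clause are met, and let $T'$ be its result
before normalization. The judgement $\Gamma\vdash t:T'$ holds: use
Lemma~\ref{symbols} for a listed symbol, the definition of $\models$ for a
variable, and Lemma~\ref{rules} for the last three clauses. The identity
substitution shows that $T'$ terminates, so the procedure halts. By
Lemma~\ref{rules}(4), the judgement still holds with $\nf(T')$ in place of $T'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(1) and of the direct implication in (3)]
We now leave $\CA_d$. We have shown that it proves the following sentence. For
every number coding a certificate, a context $\Gamma$ and a term $t$, one of the
following exists:
\begin{itemize}
\item a finite reduction tree containing two distinct normal forms;
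\item a failing run of $\ty_\Gamma(t)$;
\item a number bounding the lengths of all reductions from $t$.
\end{itemize}
This sentence is $\Pi^0_2$. Code the witnesses so that one of the third sort is
at least the bound it contains. Let $b(x)$ be the least witness for $x$, or $0$
if $x$ is not a code. Then $b$ is provably total in $\CA_d$, and so is
$B(n)=\max\{b(x)\mid x\leq2^{2^n}\}$. By Proposition~\ref{analysis}, $B$ is
eventually dominated by some $\FG_\alpha$ with $\alpha<\varphi_{d+1}(0)$. This
$\alpha$ depends only on $d$ and $m$.

Let $\cR$ be as in (1). Choose a certificate listing every symbol whose type has
a sort. By Newman's lemma, (UN) is true, so no witness of the first sort exists.
By Lemma~\ref{symbols}, typable terms and their types terminate.

If $\Gamma\vdash t:T$ is derivable, then $\ty_\Gamma(t)=\nf(T)$, by induction on
the derivation. For (weak), inserting a fresh declaration in the context does
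not change the result of a successful run. For (conv), joinable terminating
types have the same normal form. For (app), $\nf(B)[u/x]$ is a reduct of the
terminating term $B[u/x]$. For (abs), success on the product in the second
premise gives $\ty_\Gamma(A)=\Type$. The other cases are immediate.

For a typable term, the witness is therefore of the third sort. The certificate
is fixed. So for large $n$, after renaming variables, the code of the input is
at most $2^{2^n}$ whenever $|\Gamma|+|t|\leq n$. Hence
$\dc_\cR(n)\leq B(n)\leq\FG_\alpha(n)$ for large $n$.

Finally, let $t$ define $h$. We compute $h(k)$ by normalizing the typable term
$t\,\underline k$, whose size is linear in $k$. If $N$ exceeds the sizes of all
right-hand sides, a step from a term of size at most $N$ gives a term of size at
most $N^2$. So the whole computation is elementary in $\FG_\alpha$.
\end{proof}

\section{Systems that reach the bound}

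Families of types defined by recursion were studied by Smith \cite{smith}, and
the use of transfinite types to reach large ordinals goes back at least to Aczel
\cite{aczel}. Here we use type-level rules of dimension at most $d$ to represent
the hierarchies of $\CA_d$. We then extract programs from classical proofs, by a
negative translation combined with Friedman's replacement of falsity by the goal
\cite{friedman}.

\subsection{A first-order theory}

We start from Peano arithmetic with symbols for the primitive recursive
functions. The connectives are $\bot$, $\to$ and $\forall$, the others being
classical abbreviations. The theory $\PA_d$ is obtained by repeatedly adding
predicates $G(a_1,\dots,a_d,\bar p)$, in all possible ways, with axioms
\begin{align*}
G(0,\dots,0,\bar p)&\leftrightarrow\neg\psi_0,\\
G(a_1,\dots,a_{i-1},S\,a_i,0,\dots,0,\bar p)&\leftrightarrow\neg\psi_i
  \qquad(1\leq i\leq d).
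\end{align*}
The free variables of $\psi_i$ are among $a_1,\dots,a_i,\bar p$, and $\psi_i$
does not rebind them. It may use the predicates introduced before $G$. For
$i\geq1$, it may also use atoms $G(a_1,\dots,a_i,\bar e)$, where the terms
$\bar e$ are arbitrary. Induction is allowed for all formulas.

\begin{lemma}\label{firstorder}
Every sentence of first-order arithmetic provable in $\CA_d$ is provable in
$\PA_d$.
\end{lemma}

\begin{proof}
By completeness, it suffices to expand any model of $\PA_d$ to a model of
$\CA_d$. Take as sets those definable with parameters. This gives a model of
$\ACA$.

Let $\chi$ be as in an axiom of $\CA_d$. After replacing its set parameters by
their definitions, it has only number parameters $\bar p$. Identify the ordinals
below $\omega^d$ with $d$-tuples in lexicographic order. Every formula is
equivalent to a negation. So there is a predicate $G$ for which the sets
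$G_a=\{u\mid G(a,\bar p,u)\}$ satisfy
\begin{gather*}
G_0=\emptyset,\qquad
G_{a+1}=G_a\cup\{\langle a,n\rangle\mid\chi(n,a,G_a)\},\\
G_{(a_1,\dots,a_{i-1},a_i+1,0,\dots,0)}
  =\textstyle\bigcup_jG_{(a_1,\dots,a_i,j,0,\dots,0)}\qquad(1\leq i<d).
\end{gather*}
In the last clause, the indices on the right are cofinal in the index on the
left. Lexicographic induction on $a$ is available in the model. It shows that
$G_a$ contains only pairs with first component below $a$, and that
$(G_a)_{<b}=G_b$ for all $b\leq a$. The definable set $Y=\bigcup_aG_a$ thus
satisfies $Y_{<a}=G_a$ and $Y_a=\{n\mid\chi(n,a,Y_{<a})\}$.
\end{proof}

\subsection{The rewrite rules}

Let $h$ be provably total in $\CA_d$, by means of $\ms{test}$ and $\ms{val}$. We
declare symbols one after the other, beginning with $\Nat$, $0$ and $S$. Each
primitive recursive function that we need becomes a symbol over $\Nat$, with its
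defining equations as rules. Next we declare
\begin{gather*}
W:\Nat\to\Nat\to\Type,\qquad
\ms{in}:(z:\Nat)\to(y:\Nat)\to W\,z\,(\ms{test}\,z\,y),\\
\ms{out}:(z:\Nat)\to(n:\Nat)\to W\,z\,n\to\Nat,\qquad
\ms{out}\,z\,n\,(\ms{in}\,z'\,y)\red y.
\end{gather*}
We reserve the variable $z$ for the input of $h$. Falsity will be represented by
$W\,z\,0$, the type of witnesses for this input. Equality is represented by a
symbol $\Eq:\Nat\to\Nat\to\Nat\to\Type$ with the rules
\begin{align*}
\Eq\,0\,0\,z&\red(W\,z\,0\to W\,z\,0), & \Eq\,0\,(S\,y)\,z&\red W\,z\,0,\\
\Eq\,(S\,x)\,(S\,y)\,z&\red\Eq\,x\,y\,z, & \Eq\,(S\,x)\,0\,z&\red W\,z\,0.
\end{align*}
Each predicate $G$ becomes a type-level symbol over $\Nat$, with one more
argument for $z$. Formulas are translated by
\begin{gather*}
\bot^*=W\,z\,0,\qquad(e=e')^*=\Eq\,e\,e'\,z,\qquad G(\bar e)^*=G\,\bar e\,z,\\
(\psi\to\chi)^*=\psi^*\to\chi^*,\qquad(\forall x\,\psi)^*=(x:\Nat)\to\psi^*.
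\end{gather*}
Each of the $d+1$ axioms $G(\bar e)\leftrightarrow\neg\psi_i$ becomes a rule
$G\,\bar e\,z\red(\neg\psi_i)^*$.

Finally, suppose that $\bar p:\Nat,n:\Nat\vdash A:\Type$, where $A$ has no
abstraction and its symbols are fully applied. We may then declare a type-level
symbol $M_A$ over $\Nat$, with the rule $M_A\,\bar p\,n\red A$, and a recursor:
\begin{gather*}
\begin{aligned}
\ms{rec}_A:{}&(\bar p:\Nat)\to M_A\,\bar p\,0\to
 \big((n:\Nat)\to M_A\,\bar p\,n\to M_A\,\bar p\,(S\,n)\big)\\
 &\to(n:\Nat)\to M_A\,\bar p\,n,
\end{aligned}\\
\ms{rec}_A\,\bar p\,u\,v\,0\red u,\qquad
\ms{rec}_A\,\bar p\,u\,v\,(S\,n)\red v\,n\,(\ms{rec}_A\,\bar p\,u\,v\,n).
\end{gather*}
This provides induction and case analysis for $A$. The symbol $M_A$ serves only
to keep the recursor fully applied in its rules, as \cite{bg} requires. A finite
system built in this way is called \emph{standard}.

\begin{lemma}\label{standard}
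A standard system is orthogonal, type preserving, accepted, and of dimension at
most $d$. Its closed normal terms of type $\Nat$ are numerals. Those of a type
$W\,u\,v$ have the form $\ms{in}\,\underline a\,\underline b$.
\end{lemma}

\begin{proof}
The left-hand sides are linear, have constructor patterns, and do not overlap.
So $\red$ is confluent \cite{vovr}. Products are then injective modulo
conversion, and $\beta$-reduction preserves typing \cite{blanqui05,saillard}.

For each rule, let $\Delta$ declare its variables with their evident types,
keeping only $y:\Nat$ for $\ms{out}$. Each of these variables has type $\Nat$ or
is a direct argument, so condition (2) of Definition~\ref{accepted} holds. Each
right-hand side has the required type in $\Delta$. By inversion, a typable
instance of a left-hand side gives a well-typed substitution for $\Delta$. Hence
the rules preserve typing too.

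The typing derivation of a right-hand side for $f$ uses only earlier symbols and
the recursive calls to $f$ that occur in it. We add the pairs $f\,\bar l>g$ for
all earlier defined symbols $g$, and obtain condition (1). The only closed paths
of the call graph consist of calls from a symbol to itself.

For $\Eq$, the recursors and the primitive recursive functions, one fixed
argument decreases in every such call. For $G$, a call in the $i$-th rule has
diagonal entries $0$ at positions $1,\dots,i-1$ and $-1$ at position $i$. A
product of such matrices has $-1$ on the diagonal at the least $i$ involved. So
SCT holds, even in the stronger form of \cite{bg}. The same argument applies to
the type graph if we select the first position for $\Eq$, the first $d$
positions for each $G$, and none for $M_A$.

We prove the last two statements together, by induction on the term. By
confluence, $\Nat$ and $W\,u\,v$ are convertible neither to each other nor to a
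product. So a closed normal term of such a type is a symbol $f$ applied to at
least $\arity(f)$ arguments. If $f$ were defined, its rules would inspect at most
one argument, of type $\Nat$ or $W\,u'\,v'$, and would cover all the constructors
of that type. By the induction hypothesis, one of them would apply. Thus $f$ is
$0$, $S$ or $\ms{in}$, and the statements follow from its type and the induction
hypothesis.
\end{proof}

\begin{lemma}\label{translation}
If $\PA_d$ proves a sentence $\psi$, then there are a standard system and a term
$\pi$ such that $z:\Nat\vdash\pi:\psi^*$.
\end{lemma}

\begin{proof}
We use natural deduction for $\to$ and $\forall$, with $\neg\neg\chi\to\chi$ as an
axiom scheme. The deduction rules become abstraction and application. It remains
to inhabit the translations of the finitely many axioms used. Each requires
finitely many recursors.

\emph{Double negation.} The scheme is provable in minimal logic when $\chi$ is
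$\bot$ or a negation. It passes from $\chi$ to $\chi'\to\chi$ and to
$\forall x\,\chi$. For an atom $G(\bar a,\bar p)$, case analysis on
$a_d,\dots,a_1$ makes its translation reduce to that of a negation. For $x=y$,
use induction on $x$, with $y$ quantified, and case analysis on $y$. The atom
reduces to the translation of $\neg\bot$, of $\bot$, or of an equation covered by
the induction hypothesis. We also obtain $\bot\to\chi$ for every $\chi$.

\emph{Equality.} Reflexivity follows by induction. For substitutivity in a
formula $\chi(n)$, we inhabit
\[
(y:\Nat)\to(k:\Nat\to\Nat)\to\Eq\,x\,y\,z\to\chi^*[k\,x/n]\to\chi^*[k\,y/n]
\]
by induction on $x$ and case analysis on $y$. If both are $0$, we return the last
argument. If exactly one is $0$, the equation has type $\bot^*$ and we use
$\bot\to\chi$. If both are successors, we apply the induction hypothesis to
$\lambda n:\Nat.\,k\,(S\,n)$. Taking the identity for $k$ gives substitutivity.

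\emph{The other axioms.} The defining equations of functions follow from
reflexivity by conversion. The two axioms for the successor, and both directions
of each axiom for $G$, are inhabited by identity functions, again by conversion.
Induction is given by the recursors.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{main}]
Let $h$ be elementary in $\FG_\alpha$, with $\alpha<\varphi_{d+1}(0)$. By
Proposition~\ref{analysis}, it is provably total in $\CA_d$.
Lemmas~\ref{firstorder} and~\ref{translation} give, in the context $z:\Nat$ of a
standard system, a term
\[
\pi:(x:\Nat)\to\big((y:\Nat)\to\Eq\,(\ms{test}\,x\,y)\,0\,z\to W\,z\,0\big)
   \to W\,z\,0.
\]
With one more recursor, we get a term
$\kappa:(n:\Nat)\to\Eq\,n\,0\,z\to W\,z\,n\to W\,z\,0$. It returns its last
argument if $n$ is $0$, and its second argument if $n$ is a successor. Put
\begin{align*}
\rho&=\pi\,z\,\big(\lambda y:\Nat.\,\lambda e:\Eq\,(\ms{test}\,z\,y)\,0\,z.\
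   \kappa\,(\ms{test}\,z\,y)\,e\,(\ms{in}\,z\,y)\big),\\
t&=\lambda z:\Nat.\ \ms{val}\,(\ms{out}\,z\,0\,\rho).
\end{align*}
The closed term $\rho[\underline k/z]$ has type $W\,\underline k\,0$. By part (1)
and Lemma~\ref{standard}, it has a normal form
$\ms{in}\,\underline a\,\underline b$ of the same type. By confluence, $a=k$ and
$\ms{test}(k,b)=0$. Therefore
$t\,\underline k\red^*\ms{val}\,\underline b\red^*\underline{h(k)}$. This proves
(3).

For (2), take such a term $t$ for the function
$h(k)=2^{2^{\FG_\alpha(k^2)+k}}$. Given a large $n$, let
$k=\lceil\sqrt n\,\rceil$, so that $|t\,\underline k|\leq n$. After $L$ steps, the
size of the term is at most $n^{2^L}$. A reduction of length $L$ to
$\underline{h(k)}$ thus satisfies
\[
2^L\log_2n\ \geq\ 2^{\FG_\alpha(k^2)+k}\ \geq\ 2^{\FG_\alpha(n)}\log_2n.
\]
Hence $\dc_\cR(n)\geq L\geq\FG_\alpha(n)$.
\end{proof}

Every accepted system has finite dimension, and
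$\varphi_\omega(0)=\sup_d\varphi_{d+1}(0)$. We thus obtain the counterpart of
Ben-Amram's theorem for this criterion.

\begin{corollary}
A function is definable in some accepted system if and only if it is elementary
in $\FG_\alpha$ for some $\alpha<\varphi_\omega(0)$.
\end{corollary}

Blanqui and Genestier name the termination of expressive encodings of logics as a
remaining difficulty \cite{bg}. For System~F, a better choice of encoding cannot
remove it.

\begin{corollary}\label{systemF}
Let $\cR$ be accepted. There is no map sending each closed typed term $u$ of
System~F to a term $t_u$, typable in some context $\Gamma_u$, such that
$|\Gamma_u|+|t_u|$ is bounded by a primitive recursive function of $|u|$, and
$u\red_\beta u'$ implies $t_u\red^+t_{u'}$.
\end{corollary}

\begin{proof}
Suppose that such a map exists. By Theorem~\ref{main}(1), for large $n$, the
reductions from closed terms of System~F of size at most $n$ are shorter than
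$B(n)$, for some nondecreasing function $B$ provably total in some $\CA_d$. The
function $k\mapsto2^{2^{B(k^2)+k}}$ is then provably total in second-order
arithmetic, so System~F represents it on Church numerals
\cite[Chapter~15]{girard}. The size computation used for
Theorem~\ref{main}(2) now gives reductions of length at least $B(n)$, a
contradiction.
\end{proof}

\section{Conclusion}

For finite systems, we have strengthened the termination theorem of \cite{bg},
and its plain function-passing extension in \cite{bgh}, to a bound on the length
of reductions. In dimension at most $d\geq1$, the exact ordinal is
$\varphi_{d+1}(0)$. Each further argument of type-level recursion therefore makes
new functions definable. By contrast, once the dimension and the number of
defined type-level symbols are fixed, a single $\FG_\alpha$ eventually bounds the
reductions of every accepted system, whatever its object-level rules are.

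Our results do not cover the general dependency pair theorem of \cite{bgh}, nor
rules that extract functional arguments from constructors, such as the recursor
on Brouwer ordinals. For the latter, a data type can no longer be interpreted by
the set of all terminating objects, and its interpretation needs an inductive
definition of its own. Finding the ordinal of such an extension is a natural next
step. Another is to determine the least $\alpha$ in Theorem~\ref{main}(1) as a
function of $d$ and $m$.

\begin{thebibliography}{99}

\bibitem{aczel}
P.~Aczel. Describing ordinals using functionals of transfinite type.
\emph{J. Symbolic Logic}, 37(1), 1972.

\bibitem{dedukti}
A.~Assaf et al. Dedukti: a logical framework based on the
$\lambda\Pi$-calculus modulo theory. Manuscript, 2016.

\bibitem{bp}
L.~D. Beklemishev and F.~N. Pakhomov. Reflection algebras and conservation
results for theories of iterated truth. \emph{Ann. Pure Appl. Logic}, 173(5),
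2022. arXiv:1908.10302.

\bibitem{ba02}
A.~M. Ben-Amram. General size-change termination and lexicographic descent. In
\emph{The Essence of Computation}, LNCS 2566, 2002.

\bibitem{ba10}
A.~M. Ben-Amram. Size-change termination, monotonicity constraints and ranking
functions. \emph{Logical Methods in Computer Science}, 6(3), 2010.

\bibitem{blanqui05}
F.~Blanqui. Definitions by rewriting in the calculus of constructions.
\emph{Math. Structures Comput. Sci.}, 15(1), 2005.

\bibitem{bg}
F.~Blanqui and G.~Genestier. Termination of $\lambda\Pi$ modulo rewriting using
the size-change principle (work in progress). In \emph{WST}, 2018.
arXiv:1812.01853.

\bibitem{bgh}
F.~Blanqui, G.~Genestier and O.~Hermant. Dependency pairs termination in
dependent type theory modulo rewriting. In \emph{FSCD}, 2019. arXiv:1906.11649.

\bibitem{das}
A.~Das. A circular version of G\"odel's T and its abstraction complexity.
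Preprint, 2020.

\bibitem{friedman}
H.~Friedman. Classically and intuitionistically provably recursive functions. In
\emph{Higher Set Theory}, Lecture Notes in Mathematics 669, 1978.

\bibitem{genestier}
G.~Genestier. \emph{Dependently-Typed Termination and Embedding of Extensional
Universe-Polymorphic Type Theory using Rewriting}. PhD thesis, Universit\'e
Paris-Saclay, 2020.

\bibitem{girard}
J.-Y. Girard, Y.~Lafont and P.~Taylor. \emph{Proofs and Types}. Cambridge
University Press, 1989.

\bibitem{kpp}
D.~Kuperberg, L.~Pinault and D.~Pous. Cyclic proofs, system T, and the power of
contraction. In \emph{POPL}, 2021.

\bibitem{ljb}
C.~S. Lee, N.~D. Jones and A.~M. Ben-Amram. The size-change principle for program
termination. In \emph{POPL}, 2001.

\bibitem{vovr}
V.~van Oostrom and F.~van Raamsdonk. Weak orthogonality implies confluence: the
higher-order case. In \emph{LFCS}, 1994.

\bibitem{saillard}
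R.~Saillard. \emph{Type Checking in the $\lambda\Pi$-Calculus Modulo: Theory and
Practice}. PhD thesis, MINES ParisTech, 2015.

\bibitem{simpson88}
S.~G. Simpson. Ordinal numbers and the Hilbert basis theorem.
\emph{J. Symbolic Logic}, 53(3), 1988.

\bibitem{sosoa}
S.~G. Simpson. \emph{Subsystems of Second Order Arithmetic}. Second edition,
Cambridge University Press, 2009.

\bibitem{smith}
J.~M. Smith. Propositional functions and families of types.
\emph{Notre Dame J. Formal Logic}, 30(3), 1989.

\bibitem{wahlstedt}
D.~Wahlstedt. \emph{Dependent Type Theory with Parameterized First-Order Data
Types and Well-Founded Recursion}. PhD thesis, Chalmers University of Technology,
2007.

\bibitem{ww}
G.~Wilken and A.~Weiermann. Derivation lengths classification of G\"odel's T
extending Howard's assignment. \emph{Logical Methods in Computer Science}, 8(1),
2012.

\end{thebibliography}

\end{document}
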